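\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sure nonsingularity of unsymmetric Kansa matrices:\\ MultiQuadrics and Inverse MultiQuadrics at dyadic and Halton points, for suitable dyadic shape parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kansa matrices with MultiQuadrics and Inverse MultiQuadrics are almost surely nonsingular at continuous random interior points, but the points available on a computer form a null set. For the Dirichlet problem of the Poisson equation, with any fixed set of at least two boundary points, we prove that these matrices are nonsingular for \emph{every} finite set of interior points with dyadic coordinates (in dimension at most four) and for \emph{every} finite set of interior Halton points (in any dimension), provided that the shape parameter is a dyadic number with enough binary digits. The number of digits required does not depend on how many such points are taken, nor on which. We give explicit bounds for it in two cases. In dimension at least two, under a nondegeneracy condition at a smooth boundary point and with possibly more digits, each of these matrices can be made singular by adding one real interior point.
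\end{abstract}

\vskip0.3cm
\noindent
{\small{\bf 2020 AMS subject classification:} 65D12, 65N35, 12J25.}

\section{Introduction}

Kansa's method \cite{K90} discretizes a boundary value problem by collocating a combination of Radial Basis Functions (RBF) at their own centers. The resulting square matrix is unsymmetric, and Hon and Schaback \cite{HS01} found configurations for which it is singular. Since then, conditions on the centers that exclude this event have been sought, cf. \cite{F07}. Solvability is known for variants of the method that separate the centers from the collocation points or that use least squares, cf. e.g. \cite{CLS18,LOS06}.

For the original square scheme, recent progress has been probabilistic. After a first result on Thin-Plate Splines \cite{DASV24}, Cavoretto, Dell'Accio, De Rossi, Sommariva and Vianello \cite{CDDSV24} treated MultiQuadrics (MQ) and Inverse MultiQuadrics (IMQ). They proved that the Kansa matrix of the Poisson equation is almost surely invertible, for arbitrary boundary points and i.i.d. interior points with a density. Analogous theorems cover RBF that vanish at infinity \cite{SV24} and random fictitious centers \cite{MSV24,MSV25}. All these results leave out a null set of configurations. However, floating-point coordinates are dyadic rationals, and uniform grids and Halton points are rational too. These configurations are countably many, so an almost sure statement is compatible with all of them being singular. We therefore ask: \emph{does the theorem of \cite{CDDSV24} hold for the points that are actually used?}

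We show that on such points it holds with no exception at all, under an arithmetic condition on the shape parameter $\varepsilon$. Fix any $m\geq 2$ boundary points, and let $\varepsilon=a/2^L$ with $a$ odd and $L$ large enough. Then the MQ and IMQ Kansa matrices are nonsingular for all finite sets of dyadic interior points, in dimension $d\leq 4$, and for all finite sets of interior Halton points, in any dimension (Theorem 1). The interior points may be arbitrarily many and arbitrarily clustered, and $\varepsilon$ may be arbitrarily small. The threshold for $L$ is not explicit in general, but it is very mild in two basic cases (Theorem 2). For IMQ in the unit square or cube with all nodes dyadic, $L\geq 1$ suffices. For MQ and IMQ in the unit disk, with $2^k$ equispaced boundary points and dyadic interior points, $L\geq k+3$ suffices. Singular configurations are nevertheless close at hand: for $d\geq2$, $L$ large and under a nondegeneracy condition at one smooth boundary point, every configuration of Theorem 1 becomes singular when a suitable real point is added (Theorem 3). To our knowledge, no arithmetic condition for unisolvence of Kansa collocation has been given before.

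Where \cite{CDDSV24} uses that MQ and IMQ are analytic, we use that they are algebraic, and we measure the matrix entries by the 2-adic absolute value. The device of extending this absolute value to the real numbers is borrowed from Monsky \cite{M70}. Dyadic points of a bounded set cannot be 2-adically close, and a shape parameter with many binary digits is 2-adically large. For IMQ this gives diagonal dominance, an arithmetic counterpart of sending a point to infinity as in \cite{SV24}. For MQ, which grow at infinity, we need a weighted estimate and also control of the signs of the square roots, which we get from Siegel's theorem on integral points.

\section{Unisolvence of MQ and IMQ Kansa collocation at dyadic and Halton points}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain, and consider the problem $\Delta u=f$ in $\Omega$, $u=g$ on $\partial\Omega$. Denoting by $\|\cdot\|$ the Euclidean norm, for $A,B\in\mathbb{R}^d$ we set
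$$
w=w(A,B)=1+\varepsilon^2\|A-B\|^2\;.
$$
We write $\phi(A,B)$ for the RBF centered at $B$ and evaluated at $A$, and $\varepsilon^2\ell(A,B)$ for its Laplacian. From
$\Delta w^s=\varepsilon^2[2s(d+2s-2)w^{s-1}-4s(s-1)w^{s-2}]$ we obtain for MQ
\begin{equation}\label{MQ}
\phi=w^{1/2}\;,\quad \ell=(d-1)\,w^{-1/2}+w^{-3/2}\;,\quad \ell(A,A)=d\;,
\end{equation}
and for IMQ
\begin{equation}\label{IMQ}
\phi=w^{-1/2}\;,\quad \ell=(3-d)\,w^{-3/2}-3\,w^{-5/2}\;,\quad \ell(A,A)=-d\;.
\end{equation}
Let $X$ be a set of distinct nodes $P_1,\dots,P_n\in\Omega$ and $Q_1,\dots,Q_m\in\partial\Omega$. Collocating $\sum_j c_j\phi(\cdot,P_j)+\sum_k b_k\phi(\cdot,Q_k)$ at $X$, and dividing the interior equations by $\varepsilon^2$, we get a system
\begin{equation}\label{system}
K_n\begin{pmatrix}\mathbf{c}\\ \mathbf{b}\end{pmatrix}
=\begin{pmatrix}\mathbf{f}\\ \mathbf{g}\end{pmatrix}\;,\qquad
K_n=\begin{pmatrix}(\ell(P_i,P_j)) & (\ell(P_i,Q_k))\\[1mm] \Phi & \Psi\end{pmatrix}\;,
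\end{equation}
where $\Phi=(\phi(Q_h,P_j))$ and $\Psi=(\phi(Q_h,Q_k))$. Up to this harmless row scaling, $K_n$ is the Kansa matrix of \cite{CDDSV24}. The interpolation matrix $\Psi$ is nonsingular, and so is the distance matrix $D=(\|Q_h-Q_k\|)$ when $m\geq2$; cf. \cite{M86,S37}.

We shall use the following facts, cf. e.g. \cite[Ch.~XII]{L02}. The 2-adic absolute value is defined on $\mathbb{Q}$ by $|0|_2=0$ and $|2^kp/q|_2=2^{-k}$ for $p,q$ odd. It is multiplicative, it is at most 1 on the integers, and
$$
|x+y|_2\leq\max\{|x|_2,|y|_2\}\;,\quad\mbox{with equality if }|x|_2\neq|y|_2\;.
$$
An absolute value with these properties on a subfield of $\mathbb{C}$ extends to $\mathbb{C}$, in general in many ways. We denote any extension again by $|\cdot|_2$. For a vector or a matrix, $|\cdot|_2$ is the largest absolute value of an entry, so that $|GH|_2\leq|G|_2|H|_2$ whatever the sizes. Finally we put
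$$
\rho(A,B)=\big|\,\|A-B\|^2\,\big|_2^{1/2}\;,
$$
and we note that $0<\rho(A,B)\leq|A-B|_2$ for distinct real points $A,B$.

A number is \emph{dyadic} if it belongs to $\mathbb{Z}[1/2]$, and a point is dyadic if its coordinates are. Every binary floating-point number is dyadic. Throughout the paper the shape parameter is
\begin{equation}\label{eps}
\varepsilon=a/2^L\;,\quad a\mbox{ a positive odd integer}\;,\quad L\geq1\;,\qquad T=|\varepsilon|_2=2^L\;.
\end{equation}
Thus $L$ is the number of binary digits of $\varepsilon$ after the point. For example, the double precision value of $0.1$ has $L=55$.

We call a set $S\subset\mathbb{Q}^d$ \emph{2-separated} if there is $\gamma\in(0,1]$ such that
\begin{equation}\label{sep}
\rho(A,B)\geq\gamma\,\max\{1,|A-B|_2\}\quad\mbox{for all distinct }A,B\in S\;.
\end{equation}
This property passes to subsets, and is preserved by rational translations and dilations.

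\begin{lemma}
The dyadic points of a bounded subset of $\mathbb{R}^d$, $d\leq4$, form a 2-separated set. So does the Halton sequence \cite{H60} in the bases $2,3,5,\dots$, for every $d$.
\end{lemma}

\noindent{\bf Proof.}
A positive dyadic number $x=2^kp$, with $p$ odd, satisfies
\begin{equation}\label{liouville}
|x|_2=p/x\geq1/x\;.
\end{equation}
Hence $\rho(A,B)\geq1/\|A-B\|$ for distinct dyadic points. Moreover, $A-B$ is a power of 2 times an integer vector with an odd component, and a sum of at most four squares, not all even, is not divisible by 8. Thus $\rho(A,B)\geq|A-B|_2/2$ if $d\leq4$, and (\ref{sep}) follows.

The first coordinates of two different Halton points are distinct dyadic numbers in $[0,1)$, so their difference has 2-adic absolute value at least 2. All the other coordinates have odd denominators. Therefore $\rho(A,B)=|A-B|_2\geq2$. \hspace{0.2cm}$\square$

\vskip0.2cm
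Our main result reads as follows.

\begin{theorem}
Let $\{Q_h\}$ be any fixed set of $m\geq2$ distinct points of $\partial\Omega$, and let $S\subset\Omega$ be 2-separated. For instance, $S$ can be the set of all dyadic points of $\Omega$ if $d\leq4$, or the set of all Halton points in $\Omega$ for any $d$. Then there is $L_0$, depending only on $\{Q_h\}$ and $S$, with the following property. For every shape parameter (\ref{eps}) with $L\geq L_0$, the MQ and IMQ Kansa matrices $K_n$ are nonsingular for every $n\geq0$ and every choice of distinct points $P_1,\dots,P_n\in S$.
\end{theorem}

In two cases we can give the threshold explicitly.

\begin{theorem}
Let $\varepsilon$ be as in (\ref{eps}).
\begin{itemize}
\item[(i)] Let $d\leq3$, let all the nodes be rational, and let $q$ be a positive odd integer such that the points of $qX$ are dyadic. If $2^L>q\,\mathrm{diam}(X)$, the IMQ Kansa matrix is nonsingular. In particular, in the unit square or cube it is nonsingular for all distinct dyadic nodes and every dyadic noninteger $\varepsilon>0$.
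\item[(ii)] Let $\Omega$ be the unit disk, $m=2^k$ with $k\geq1$, and $Q_h=(\cos\frac{2\pi h}{m},\sin\frac{2\pi h}{m})$. If $L\geq k+3$, the MQ and IMQ Kansa matrices are nonsingular for every $n\geq0$ and all distinct dyadic points $P_1,\dots,P_n\in\Omega$.
\end{itemize}
\end{theorem}

Some comments on the scope of these statements are in order. Theorem 1 discards only finitely many dyadic shape parameters from any bounded interval. On the other hand, we do not claim that $L_0$ always fits a given floating-point format, and we do not know whether Theorem 2(i) holds for MQ. The proofs of Theorems 1 and 2(i) do not need the points $Q_h$ to lie exactly on $\partial\Omega$ (only outside $S$, in Theorem 1), so rounded boundary points are allowed. Finally, the results concern the exact matrix determined by the nodes and by $\varepsilon$. They say nothing about its ordinary condition number, or about the effect of rounding its entries.

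The proofs rest on three more lemmas. The first one reduces unisolvence to conditions in which $n$ does not appear.

\begin{lemma}
Fix any extension of $|\cdot|_2$ to $\mathbb{C}$, and let $\mu>0$ be such that $\rho(A,B)\geq\mu$ for all distinct $A,B\in X$.
\begin{itemize}
\item[(i)] (IMQ) If $|d|_2(T\mu)^3>1$, then $K_n$ is nonsingular and $|K_n^{-1}|_2\leq1/|d|_2$.
\item[(ii)] (MQ) Let $m\geq2$, and let $\Lambda\geq1$ satisfy
$\rho(A,C)\leq\Lambda\max\{\rho(A,B),\rho(B,C)\}$ for all $A,B,C\in X$. Put
$$
\eta=\frac{\Lambda}{|d|_2\,T\mu}\;,\qquad \kappa=|\Psi|_2\,|\Psi^{-1}|_2\;,\qquad
\omega_i=T\max_h\rho(P_i,Q_h)\;.
$$
If $\eta\kappa<1$, then $K_n$ is nonsingular. Moreover, setting $M=\max_i\omega_i|c_i|_2$, the solution of (\ref{system}) satisfies
\begin{equation}\label{est1}
M\leq\max\Big\{\eta\,|\Psi|_2|\mathbf{b}|_2\,,\;\max_i\frac{\omega_i|f_i|_2}{|d|_2}\Big\}\;,
\end{equation}
\begin{equation}\label{est2}
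|\mathbf{b}-\Psi^{-1}\mathbf{g}|_2\leq|\Psi^{-1}|_2\,M\;,
\end{equation}
where maxima over $i$ are zero if $n=0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Since $|d|_2\leq1$ and $\kappa\geq1$, in both cases $T\mu>1$. Hence for distinct nodes
\begin{equation}\label{size}
|w(A,B)^{1/2}|_2=T\rho(A,B)\geq T\mu>1\;.
\end{equation}

(i) By (\ref{IMQ}) and (\ref{size}), an interior row has diagonal entry $-d$, and its other entries have absolute value at most $(T\mu)^{-3}<|d|_2$. A boundary row has diagonal entry 1, and its other entries have absolute value at most $(T\mu)^{-1}<1$. Given $\mathbf{z}\neq0$, choose $j$ with $|z_j|_2=|\mathbf{z}|_2$. In $(K_n\mathbf{z})_j$ the diagonal term is strictly larger than all the others, so $|K_n\mathbf{z}|_2\geq|d|_2|\mathbf{z}|_2$.

(ii) By (\ref{MQ}) and (\ref{size}), for distinct nodes $|\phi(A,B)|_2=T\rho(A,B)$ and $|\ell(A,B)|_2\leq1/(T\rho(A,B))$. In particular $|\Psi|_2=T\max_{h,k}\rho(Q_h,Q_k)$. By the choice of $\Lambda$, for $j\neq i$ and for every $k$
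\begin{equation}\label{omega}
\omega_i\leq\Lambda\max\{T\rho(P_i,P_j),\omega_j\}\;,\qquad
\omega_i\leq\Lambda\max\{T\rho(P_i,Q_k),|\Psi|_2\}\;.
\end{equation}
All four numbers in braces are at least $T\mu$, and $\max\{x,y\}\leq xy/(T\mu)$ whenever $x,y\geq T\mu$. It follows that
$$
\omega_i\,|\ell(P_i,P_j)|_2\leq|d|_2\,\eta\,\omega_j\;,\qquad
\omega_i\,|\ell(P_i,Q_k)|_2\leq|d|_2\,\eta\,|\Psi|_2\;.
$$
Now take any solution of (\ref{system}). Its $i$-th equation is
$$
d\,c_i=f_i-\sum_{j\neq i}\ell(P_i,P_j)\,c_j-\sum_k\ell(P_i,Q_k)\,b_k\;,
$$
whence $\omega_i|c_i|_2\leq\max\{\omega_i|f_i|_2/|d|_2,\,\eta M,\,\eta|\Psi|_2|\mathbf{b}|_2\}$. Since $\eta<1$, this gives (\ref{est1}). The boundary equations read $\Psi\mathbf{b}=\mathbf{g}-\Phi\mathbf{c}$, and $|\Phi\mathbf{c}|_2\leq M$, which gives (\ref{est2}).

If $\mathbf{f}=0$ and $\mathbf{g}=0$, the two estimates yield $|\mathbf{b}|_2\leq\eta\kappa|\mathbf{b}|_2$. Then $\mathbf{b}=0$, and $\mathbf{c}=0$ by (\ref{est1}). \hspace{0.2cm}$\square$

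\vskip0.2cm
In the setting of Theorem 1, we fix a finitely generated field $F\subset\mathbb{R}$ that contains the coordinates of the points $Q_h$ and their mutual distances. We also fix an extension of $|\cdot|_2$ to $F$. Both are independent of $\varepsilon$, and they determine $\rho$ on $S\cup\{Q_h\}$ as well as $|D|_2$ and $|D^{-1}|_2$.

\begin{lemma}
After decreasing $\gamma$, inequality (\ref{sep}) holds for all distinct points of $S\cup\{Q_h\}$. Consequently, for every $X\subset S\cup\{Q_h\}$ we may take $\mu=\gamma$ and $\Lambda=1/\gamma$ in Lemma 2.
\end{lemma}

\noindent{\bf Proof.}
Since $\rho$ is positive on distinct points, it is enough to show that (\ref{sep}) fails for only finitely many pairs. We may assume that $S$ contains a point $P_0$. Fix $Q=Q_h$, and for $P\in S$ put $z=|P-P_0|_2$ and $u=|P_0-Q|_2$. Consider the identity
$$
\|P-Q\|^2=\|P-P_0\|^2+2\langle P-P_0,P_0-Q\rangle+\|P_0-Q\|^2\;.
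$$
If $z>u/\gamma^2$, the first term on the right has absolute value at least $\gamma^2z^2>zu$, while the other two have absolute value at most $zu$. Then $\rho(P,Q)=\rho(P,P_0)$ and $|P-Q|_2=z$, so the pair $P,Q$ satisfies (\ref{sep}). The remaining points of $S$ lie in a compact ball of $\mathbb{Q}_2^d$, and their mutual 2-adic distances are at least $\gamma$. Hence they are finitely many.

The last assertion follows from
$$
\rho(A,C)\leq\max\{|A-B|_2,|B-C|_2\}\leq\gamma^{-1}\max\{\rho(A,B),\rho(B,C)\}\;.\hspace{0.4cm}\square
$$

It remains to bound $\kappa$ for MQ. For real $r$, the numbers $\sqrt{1+\varepsilon^2r^2}\pm\varepsilon r$ have product 1. Therefore, for any extension of the absolute value,
\begin{equation}\label{sign}
\big|\sqrt{1+\varepsilon^2r^2}-s\,\varepsilon r\big|_2\leq1\quad\mbox{for some }s\in\{1,-1\}\;.
\end{equation}
So $\Psi/\varepsilon$ is 2-adically close to a distance matrix with some signs changed, to which the classical nonsingularity theorem does not apply. The next lemma chooses the extension so that all the signs agree.

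We use Siegel's theorem in the form due to Lang \cite{L60}; see also \cite[Thm.~2.2]{BEG14}. \emph{Let $R$ be an integral domain of characteristic zero, finitely generated over $\mathbb{Z}$, and let $p\in R[x]$ have degree at least 3 and no multiple roots. Then $y^2=p(x)$ has finitely many solutions $x,y\in R$.} We also use Nagata's theorem that the integral closure of such a domain in its fraction field is again finitely generated, cf. \cite[\S31]{M80}.

\begin{lemma}
Let $\Psi$ be the MQ interpolation matrix at $\{Q_h\}$. For every $\varepsilon$ as in (\ref{eps}) with $L$ large enough, there are a sign $s$ and an extension of $|\cdot|_2$ from $F$ to $\mathbb{C}$ such that
\begin{equation}\label{psi1}
|\Psi-s\varepsilon D|_2\leq1\;,\qquad |\Psi|_2\leq T|D|_2\;,\qquad|\Psi^{-1}|_2\leq|D^{-1}|_2/T\;,
\end{equation}
\begin{equation}\label{psi2}
|\Psi^{-1}-(s\varepsilon D)^{-1}|_2\leq|D^{-1}|_2^2/T^2\;.
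\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Let $r_1,\dots,r_t$ be the distinct positive entries of $D$, and put $p_j=\sqrt{1+\varepsilon^2r_j^2}$. Let $R$ be the integral closure in $F$ of the ring generated by $1/2$, the $r_j$ and a finite set of generators of $F$. For $J\subset\{1,\dots,t\}$ with at least two elements, the polynomial $\prod_{j\in J}(1+r_j^2x^2)$ has degree at least 4 and simple roots. If its value at a dyadic $\varepsilon$ is $y^2$ with $y\in F$, then $\varepsilon,y\in R$. By the theorems just quoted, this happens for only finitely many dyadic $\varepsilon$, and we take $L$ large enough to exclude them for every $J$.

Then no product of two or more of $p_1^2,\dots,p_t^2$ is a square in $F$. In particular at most one of them is a square, and if there is one we number it $p_1^2$. The nonsquares among the $p_j^2$ are thus multiplicatively independent modulo squares. By Kummer theory \cite[Ch.~VI]{L02}, every choice of sign changes of $p_2,\dots,p_t$ is realized by an automorphism of $F'=F(p_1,\dots,p_t)$ that fixes $F$ and $p_1$.

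Take any extension $|\cdot|'$ of $|\cdot|_2$ from $F$ to $F'$. By (\ref{sign}) there are signs $s_j$ with $|p_j-s_j\varepsilon r_j|'\leq1$. Put $s=s_1$, and let $\tau$ be the automorphism over $F$ with $\tau p_j=ss_jp_j$ for all $j$. Then $|x|_2=|\tau x|'$ is another extension of the given absolute value of $F$, and
$$
|p_j-s\varepsilon r_j|_2=|ss_jp_j-s\varepsilon r_j|'=|p_j-s_j\varepsilon r_j|'\leq1\;,\quad j=1,\dots,t\;.
$$
We extend it further to $\mathbb{C}$. As the diagonal entries of $\Psi-s\varepsilon D$ equal 1, the first bound in (\ref{psi1}) holds.

Finally, write $\Psi=s\varepsilon D(I+G)$, so that $|G|_2\leq|D^{-1}|_2/T<1$ for $L$ large. Then $|(I+G)\mathbf{z}|_2=|\mathbf{z}|_2$ for all $\mathbf{z}$. Hence $|I+G|_2=|(I+G)^{-1}|_2=1$ and $|(I+G)^{-1}-I|_2\leq|G|_2$, and the other bounds follow. \hspace{0.2cm}$\square$

\vskip0.2cm
\noindent{\bf Proof of Theorem 1.}
Take $\mu=\gamma$ and $\Lambda=1/\gamma$ from Lemma 3. For IMQ, Lemma 2(i) applies as soon as $|d|_2(T\gamma)^3>1$. For MQ, we use the extension given by Lemma 4, for which
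$$
\eta\kappa\leq\frac{|D|_2\,|D^{-1}|_2}{|d|_2\,\gamma^2\,2^L}\;.
$$
This is less than 1 for $L$ large, and Lemma 2(ii) applies. None of the conditions imposed on $L$ involves $a$, $n$ or the choice of the points $P_i$ in $S$. \hspace{0.2cm}$\square$

\vskip0.2cm
\noindent{\bf Proof of Theorem 2.}
(i) For distinct nodes, $q^2\|A-B\|^2$ is a positive dyadic number and $|q|_2=1$. By (\ref{liouville}) we get $\rho(A,B)\geq1/(q\,\mathrm{diam}(X))$, so $T^2\rho(A,B)^2>1$. This number is an integer power of 2, hence it is at least 2, and we may take $\mu=\sqrt2/T$. Since $|d|_2\geq1/2$ for $d\leq3$, we have $|d|_2(T\mu)^3\geq\sqrt2$, and Lemma 2(i) applies. For dyadic nodes in the unit square or cube, $q=1$ and $\mathrm{diam}(X)\leq\sqrt3<2^L$.

(ii) Fix any extension of $|\cdot|_2$ to $\mathbb{C}$. Identifying $\mathbb{R}^2$ with $\mathbb{C}$, all the nodes lie in the field generated by the $4m$-th roots of unity, where the prime 2 is totally ramified; cf. \cite[Ch.~1--2]{W97}. On this field the extension is unique, hence invariant under complex conjugation. Moreover, a root of unity $\xi$ of order $N=2^j\geq2$ satisfies
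\begin{equation}\label{cyclo}
|\xi|_2=1\;,\qquad|1-\xi|_2=2^{-2/N}\;.
\end{equation}
Thus $\rho(A,B)$ is the 2-adic absolute value of the complex number $A-B$, and we may take $\Lambda=1$.

We may also take $\mu=1/2$. For two interior nodes this follows from (\ref{liouville}), and for two boundary nodes from (\ref{cyclo}). For mixed pairs we have $\rho(0,Q_h)=1$, while an interior node $P\neq0$ has $\rho(P,0)>1$ by (\ref{liouville}), so that $\rho(P,Q_h)>1$. Since $T\geq16$, Lemma 2(i) settles the IMQ case.

For MQ, the matrices $D$ and $\Psi$ are circulant, with first rows $r_j=2\sin(\pi j/m)$ and $p_j=\sqrt{1+\varepsilon^2r_j^2}$, $0\leq j<m$. Put $\theta_l^\pm=(2l\pm1)\pi/(2m)$. Using $\sum_{j=0}^{m-1}\sin(\pi hj/m)=\cot(\pi h/(2m))$ for odd $h$, we find that the eigenvalues of $D$ are
$$
\lambda_l=\sum_{j=0}^{m-1}r_j\,e^{2\pi ijl/m}=\cot\theta_l^+-\cot\theta_l^-
=-2\,\frac{2\sin(\pi/m)}{(2\sin\theta_l^+)(2\sin\theta_l^-)}\;,\quad 0\leq l<m\;.
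$$
For these angles $|2\sin\theta|_2=|1-e^{2i\theta}|_2$. By (\ref{cyclo}), the numerator of the last fraction has absolute value $2^{-2/m}$, and each factor of the denominator has absolute value $2^{-1/m}$. Hence $|\lambda_l|_2=1/2$ for every $l$.

Since $|r_j|_2<1$, inequality (\ref{sign}) gives, whatever the sign,
$$
|p_j-\varepsilon r_j|_2\leq\max\{1,|2\varepsilon r_j|_2\}<T/2=|\varepsilon\lambda_l|_2\;.
$$
So every eigenvalue $\sum_jp_je^{2\pi ijl/m}$ of $\Psi$ has absolute value exactly $T/2$. Each entry of $\Psi^{-1}$ is $1/m$ times a sum of reciprocal eigenvalues multiplied by roots of unity, and $|1/m|_2=m$. Hence $|\Psi^{-1}|_2\leq2m/T$. Together with $|\Psi|_2<T$, this gives $\kappa<2m$. As $\eta=4/T$, we get $\eta\kappa<8m/T\leq1$, and Lemma 2(ii) applies. \hspace{0.2cm}$\square$

\section{Singularity of MQ and IMQ Kansa collocation with one more real point}

We now show that the arithmetic assumption on the interior points cannot be dropped in Theorem 1, not even for a single point. Keeping $Q_2,\dots,Q_m$ fixed, we consider the following function of $Q_1$:
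$$
E=\det D\;\;\mbox{ for MQ}\;,\qquad E=\sum_{h=2}^m\|Q_1-Q_h\|^{-2}\;\;\mbox{ for IMQ}\;.
$$

\begin{theorem}
In the setting of Theorem 1, let $d\geq2$. Assume that near $Q_1$ the domain $\Omega$ is one side of a $C^1$ hypersurface, and that $\partial_vE\neq0$ for some vector $v$ tangent to $\partial\Omega$ at $Q_1$. Then there is $L_1\geq L_0$ with the following property. For every shape parameter (\ref{eps}) with $L\geq L_1$, every $n\geq0$ and all distinct $P_1,\dots,P_n\in S$, there are points $P_{n+1}\in\Omega\setminus\{P_1,\dots,P_n\}$, arbitrarily close to $Q_1$, for which $K_{n+1}$ is singular.
\end{theorem}

The condition on $E$ fails for some symmetric configurations, such as equispaced points on a circle. On a $C^1$ boundary, however, it can be met for any given $Q_2,\dots,Q_m$. Indeed, let $Q_1$ approach $Q_2$ along a $C^1$ arc of $\partial\Omega$ that avoids the other nodes. Then $E$ is nonzero and tends to 0 (MQ) or to $\infty$ (IMQ), so its derivative along the arc is not identically zero.

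\vskip0.2cm
\noindent{\bf Proof of Theorem 3.}
For $L\geq L_0$ the matrix $K_n$ is invertible. Taking a Schur complement, we have $\det(K_{n+1})=\det(K_n)\,\delta(P_{n+1})$, where
$$
\delta(P)=\ell(P,P)-\mathbf{l}(P)^tK_n^{-1}\mathbf{k}(P)\;,\quad
\mathbf{l}(P)=\begin{pmatrix}(\ell(P,P_j))\\ (\ell(P,Q_k))\end{pmatrix},\quad
\mathbf{k}(P)=\begin{pmatrix}(\ell(P_i,P))\\ (\phi(Q_h,P))\end{pmatrix}.
$$
The function $\delta$ is smooth in $\mathbb{R}^d$. Since $\mathbf{k}(Q_1)$ is the column of $K_n$ that belongs to $Q_1$, we have $\delta(Q_1)=0$. Since moreover the gradient of $\ell(\cdot,Q_1)$ vanishes at $Q_1$,
\begin{equation}\label{deriv}
-\partial_v\delta(Q_1)=\ell(Q_1,Q_1)\,b_1+\sum_{k\geq2}\ell(Q_1,Q_k)\,b_k+\sum_j\ell(Q_1,P_j)\,c_j\;,
\end{equation}
where $\mathbf{c},\mathbf{b}$ solve (\ref{system}) with right-hand side $\partial_v\mathbf{k}(Q_1)$. Note that $g_1=0$.

We claim that the real number (\ref{deriv}) is nonzero for $L$ large, and we prove this 2-adically. We include the coordinates of $v$ in the field $F$, and for MQ we use the extension of Lemma 4. Below, $C$ denotes constants independent of $\varepsilon$, $n$ and the $P_i$, and $x=O(T^j)$ means $|x|_2\leq CT^j$. Put $\rho_i=\rho(P_i,Q_1)$. By Lemma 3, $\rho_i\geq\gamma$ and $|\langle v,Q_1-P_i\rangle|_2\leq C\rho_i$. The derivative of $w(A,\cdot)$ at $Q_1$ along $v$ is $2\varepsilon^2\langle v,Q_1-A\rangle$.

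For MQ, differentiating (\ref{MQ}) and using (\ref{size}) we get $|f_i|_2\leq CT^2\rho_i(T\rho_i)^{-3}$. By (\ref{omega}) and (\ref{psi1}) we have $\omega_i\leq CT\rho_i$, so that $\omega_i|f_i|_2\leq C$. Put $y_1=0$ and $y_h=\langle v,Q_1-Q_h\rangle/\|Q_1-Q_h\|$ for $h\geq2$. By (\ref{psi1}) and (\ref{psi2}),
$$
g_h=\frac{\varepsilon^2\langle v,Q_1-Q_h\rangle}{\phi(Q_h,Q_1)}=s\varepsilon y_h+O(1)\;,\qquad
\Psi^{-1}\mathbf{g}=D^{-1}\mathbf{y}+O(T^{-1})\;.
$$
Estimates (\ref{est1}) and (\ref{est2}) now give $M\leq C\max\{|\mathbf{b}|_2,1\}$ and $|\mathbf{b}-\Psi^{-1}\mathbf{g}|_2\leq CM/T$. For $L$ large this forces $|\mathbf{b}|_2\leq C$ and $M\leq C$. Hence $\mathbf{b}=D^{-1}\mathbf{y}+O(T^{-1})$ and $\mathbf{c}=O(T^{-1})$. Since $\ell=O(T^{-1})$ at distinct nodes, (\ref{deriv}) becomes
$$
-\partial_v\delta(Q_1)=d\,(D^{-1}\mathbf{y})_1+O(T^{-1})\;.
$$
By Jacobi's formula $\partial_vE=2\det(D)\,(D^{-1}\mathbf{y})_1$. So the main term is a nonzero element of $F$ that does not depend on $\varepsilon$, and the claim follows.

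For IMQ, differentiating (\ref{IMQ}) we get $|f_i|_2\leq CT^2\rho_i(T\rho_i)^{-5}\leq CT^{-3}$ and
$$
g_h=-\varepsilon^2\langle v,Q_1-Q_h\rangle\,w(Q_h,Q_1)^{-3/2}=O(T^{-1})\;.
$$
By Lemma 2(i), $\mathbf{c}$ and $\mathbf{b}$ are $O(T^{-1})$. At distinct nodes $\ell=O(T^{-3})$ and $\phi=O(T^{-1})$. The interior equations then give $\mathbf{c}=O(T^{-3})$, and the boundary equations give $b_h=g_h+O(T^{-2})$. Inserting these in the first boundary equation, we obtain
$$
b_1=-\sum_{h\geq2}\phi(Q_1,Q_h)\,g_h+O(T^{-3})
=\frac{1}{\varepsilon^2}\sum_{h\geq2}\frac{\langle v,Q_1-Q_h\rangle}{\|Q_1-Q_h\|^4}+O(T^{-3})\;.
$$
The last sum equals $-\partial_vE/2$, so (\ref{deriv}) becomes
$$
-\partial_v\delta(Q_1)=\frac{d}{2\varepsilon^2}\,\partial_vE+O(T^{-3})\;.
$$
The absolute value of the main term is a fixed positive multiple of $T^{-2}$, and the claim follows again.

We now return to the ordinary absolute value. Let $\nu$ be the inner normal at $Q_1$, and choose $\alpha>0$ with $\alpha|\partial_\nu\delta(Q_1)|<|\partial_v\delta(Q_1)|$. For all small $t>0$, the segment with endpoints $Q_1+t(\alpha\nu\pm v)$ lies in $\Omega\setminus\{P_1,\dots,P_n\}$. By Taylor's formula, $\delta$ has opposite signs at the two endpoints. Hence $\delta$ vanishes at some point $P_{n+1}$ of the segment, and $\det(K_{n+1})=0$. \hspace{0.2cm}$\square$

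\vskip0.2cm
Theorem 3 also shows that the threshold of Theorem 1 must depend on the position of the boundary points. Take $2\leq d\leq4$, $n=0$ and any $L\geq L_1$, and translate the domain together with all the nodes so that the singular point $P_1$ becomes dyadic. The matrix $K_1$ does not change, so it is still singular. Thus, when the boundary points are arbitrary real points, no threshold depending only on $m$ and on the diameter of $\Omega$ is possible.

\begin{thebibliography}{99}

\bibitem{BEG14} A. B\'erczes, J.-H. Evertse, K. Gy\H{o}ry, Effective results for Diophantine equations over finitely generated domains, Acta Arith. 163 (2014), 71--100; arXiv:1301.7175.

\bibitem{CDDSV24} R. Cavoretto, F. Dell'Accio, A. De Rossi, A. Sommariva, M. Vianello, Nonsingularity of unsymmetric Kansa matrices: random collocation by MultiQuadrics and Inverse MultiQuadrics, arXiv:2403.18017.

\bibitem{CLS18} K.C. Cheung, L. Ling, R. Schaback, $H^2$-convergence of least-squares kernel collocation methods, SIAM J. Numer. Anal. 56 (2018), 614--633.

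\bibitem{DASV24} F. Dell'Accio, A. Sommariva, M. Vianello, Unisolvence of random Kansa collocation by Thin-Plate Splines for the Poisson equation, Eng. Anal. Bound. Elem. 165 (2024), 105773.

\bibitem{F07} G.E. Fasshauer, Meshfree Approximation Methods with Matlab, World Scientific, 2007.

\bibitem{H60} J.H. Halton, On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, Numer. Math. 2 (1960), 84--90.

\bibitem{HS01} Y.C. Hon, R. Schaback, On unsymmetric collocation by radial basis functions, Appl. Math. Comput. 119 (2001), 177--186.

\bibitem{K90} E.J. Kansa, Multiquadrics -- a scattered data approximation scheme with applications to computational fluid-dynamics II, Comput. Math. Appl. 19 (1990), 147--161.

\bibitem{L60} S. Lang, Integral points on curves, Publ. Math. IH\'ES 6 (1960), 27--43.

\bibitem{L02} S. Lang, Algebra, revised 3rd ed., Springer, 2002.

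\bibitem{LOS06} L. Ling, R. Opfer, R. Schaback, Results on meshless collocation techniques, Eng. Anal. Bound. Elem. 30 (2006), 247--253.

\bibitem{M80} H. Matsumura, Commutative Algebra, 2nd ed., Benjamin/Cummings, 1980.

\bibitem{M86} C.A. Micchelli, Interpolation of scattered data: distance matrices and conditionally positive definite functions, Constr. Approx. 2 (1986), 11--22.

\bibitem{MSV24} M. Mohammadi, A. Sommariva, M. Vianello, Unisolvence of Kansa collocation for elliptic equations by polyharmonic splines with random fictitious centers, arXiv:2410.03279.

\bibitem{MSV25} M. Mohammadi, A. Sommariva, M. Vianello, Unisolvence of randomized MultiQuadric Kansa collocation for convection-diffusion with mixed boundary conditions, arXiv:2503.00963.

\bibitem{M70} P. Monsky, On dividing a square into triangles, Amer. Math. Monthly 77 (1970), 161--164.

\bibitem{S37} I.J. Schoenberg, On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space, Ann. of Math. 38 (1937), 787--793.

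\bibitem{SV24} A. Sommariva, M. Vianello, Unisolvence of unsymmetric random Kansa collocation by Gaussians and other analytic RBF vanishing at infinity, arXiv:2405.18550.

\bibitem{W97} L.C. Washington, Introduction to Cyclotomic Fields, 2nd ed., Springer, 1997.

\end{thebibliography}

\end{document}
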